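# Asymptotically Sharp Restricted Isometry Thresholds for the Atom-Refined Multiway Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In this paper, we determine how the recovery condition of atom-refined multiway orthogonal matching pursuit (ArMOMP) depends on the order $d$ of a block-sparse tensor. The guarantee of Zhao, Fu, Ren, and Wang requires the restricted isometry constants $\delta_{3k}$ of the sensing matrices to decay exponentially in $d$. We show that the true worst-case threshold of the unmodified algorithm is asymptotic to $3\ln d/(2d)$ as $d\to\infty$. For each of its two termination conditions, we locate the threshold up to an error $o(1/d)$ by a convergence proof and matching counterexamples. The two thresholds differ at order $(\ln\ln d)/d$. An explicit bound, valid for every $d$, raises the admissible constants for $d=2,3,4$ from $0.101$, $0.063$, $0.043$ to $0.349$, $0.294$, $0.259$. These values are within a factor of two of the best possible. Under the new sufficient conditions, we also bound the reconstruction error in the presence of noise.

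**INDEX TERMS** Compressive sensing, multi-dimensional block-sparsity, greedy algorithm, restricted isometry property, sharp threshold.

## I. INTRODUCTION

Compressive sensing (CS) recovers a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $m<n$ measurements [1],

$$y=\Phi x. \tag{1}$$

Widely used greedy decoders include orthogonal matching pursuit [2], subspace pursuit (SP) [3], and CoSaMP [4]. Uniform guarantees for such decoders are usually expressed through restricted isometry constants (RICs). For example, Song, Xia, and Liu [5] proved that SP succeeds when $\delta_{3k}<0.4859$.

In tensor-based CS, each mode of a tensor $X\in\mathbb R^{n_1\times\cdots\times n_d}$ has its own sensing matrix $\Phi_j\in\mathbb R^{m_j\times n_j}$ [6]:

$$Y=X\times_1\Phi_1\times_2\cdots\times_d\Phi_d. \tag{2}$$

Caiafa and Cichocki [7] introduced a multiway pursuit for tensors supported on a Cartesian product, and Lu *et al.* [8] gave coherence-based guarantees for a generalized block-sparse model. A second approach bounds the structured RIC of the whole operator by $(1+\delta)^d-1$, where $\delta$ bounds the RICs of the factors [6], [9], [10]. This bound is informative only for $\delta=O(1/d)$. A third approach decodes one mode at a time [10], [11]. Without noise, it needs only a one-dimensional recovery condition on each factor, whatever the value of $d$.

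Zhao, Fu, Ren, and Wang [12] proposed ArMOMP, a multiway form of SP in which all modes share one residual and one least squares (LS) tensor. Their Theorems 3 and 4 give exact reconstruction under two termination conditions: a vanishing residual (Rule I) and a residual that ceases to decrease (Rule II). Both theorems require $\delta=O(2^{-d/3}d^{-2/3})$, and the authors left open how far this can be relaxed. We know of no later improvement for $d\ge2$.

In this paper, we answer that question. Let $\delta_{\rm I}(d)$ and $\delta_{\rm II}(d)$ be the RIC thresholds for noiseless exact reconstruction under the two rules, in the worst case over all sizes, sparsity levels, matrices, and signals. Our contributions are the following.

- As $d\to\infty$, we prove that

$$d\,\delta_{\rm I}(d)=\tfrac32\ln d-\tfrac32\ln\ln d+\tfrac12\ln\tfrac{4e}{27}+o(1), \tag{3}$$

$$d\,\delta_{\rm II}(d)=\tfrac32\ln d-2\ln\ln d+\ln\tfrac89+o(1). \tag{4}$$

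  Thus ArMOMP succeeds beyond the $O(1/d)$ range of the product bound. Unlike mode-by-mode decoding, it admits no RIC condition independent of $d$.
- For every $d$, we give an explicit sufficient condition and an iteration bound. For every $d\ge2$, we give explicit conditions under which the algorithm can fail.
- We prove robustness to noise under the same sufficient conditions, including those that attain (3) and (4).

Section II fixes the notation and states two basic lemmas. Section III recalls the algorithm and studies its convergence and complexity. Section IV treats noise, and Section V concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. NOTATION AND DEFINITIONS

A matrix with subscript $j$ acts on mode $j$, so $M_jZ$ means $Z\times_jM_j$. We abbreviate (2) as $Y=\Phi X$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor and the induced norm of a linear map. Transposes and pseudoinverses are marked by $*$ and $\dagger$.

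A *box* is a product $S=S_1\times\cdots\times S_d$ of index sets. A *band* in mode $j$ is the slice obtained by fixing the $j$th index. For a set $I_j$ of mode-$j$ indices, $Z[I_j]$ keeps the bands indexed by $I_j$ and sets the others to zero.

*Definition 1:* A tensor is $(k_1,\dots,k_d)$-block-sparse if it is supported in a box $T$ with $|T_j|=k_j$ for all $j$.

*Definition 2:* The RIC $\delta_K(\Phi_j)$ is the least $\delta\ge 0$ such that $(1-\delta)\|x\|^2\le\|\Phi_jx\|^2\le(1+\delta)\|x\|^2$ for all $K$-sparse $x$.

### B. PROBLEM STATEMENT

The task is to recover a block-sparse $X$ from (2), given the levels $k_j\ge1$. Throughout, $0<\delta<1$ and

$$n_j\ge3k_j,\qquad \delta_{3k_j}(\Phi_j)\le\delta\qquad(j=1,\dots,d). \tag{5}$$

We write

$$a=1-\delta,\quad b=1+\delta,\quad s=\sqrt{ab},\quad \kappa=b/a,\quad \sigma=\sqrt{s^{-2d}-1}. \tag{6}$$

Let $\Lambda$ be a box with $|\Lambda_j|\le3k_j$, and let $G_j$ be the Gram matrix of the columns of $\Phi_j$ indexed by $\Lambda_j$. On tensors supported in $\Lambda$, the operators $G_j$ commute and have spectra in $[a,b]$. Define

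$$\|Z\|_\Phi=\|\Phi Z\|,\qquad \|Z\|_{(j)}=\Big\|\prod_{i\ne j}\Phi_iZ\Big\|,\qquad \nu(Z)^2=\sum_{j=1}^d\big(b\|Z\|_{(j)}^2-\|Z\|_\Phi^2\big). \tag{7}$$

None of these quantities depends on the choice of $\Lambda$. The square $\|Z\|_{(j)}^2$ is additive over the bands in mode $j$. The quantity $\nu$ measures how far the modes fall short of their largest possible gain $b$.

*Lemma 1:* On tensors supported in $\Lambda$, the function $\nu$ is a seminorm, and

$$a^{d-1}\|Z\|^2\le\|Z\|_{(j)}^2\le b^{d-1}\|Z\|^2,\qquad a\|Z\|_{(j)}^2\le\|Z\|_\Phi^2\le b\|Z\|_{(j)}^2, \tag{8}$$

$$\|(G_j-s)Z\|_{(j)}^2\le2(1-s)\|Z\|_\Phi^2, \tag{9}$$

$$\sum_j\|(G_j-a)Z\|^2\le2\delta a^{1-d}\|Z\|_\Phi^2, \tag{10}$$

$$\sum_j\|(G_j-b)Z\|_{(j)}^2\le2\delta\,\nu(Z)^2, \tag{11}$$

$$\nu(Z)^2\le\min\Big\{\frac{2d\delta}{a}\|Z\|_\Phi^2,\ \frac{\kappa}{e}\,b^d\|Z\|^2\Big\}. \tag{12}$$

For a nonempty box $S\subseteq\Lambda$, let $\Pi_j$ be the coordinate projection onto $S_j$. Let $Q_j=\Phi_{j,S_j}^\dagger\Phi_{j,\Lambda_j}$, padded with zero rows, where the second subscript selects columns. Put $\Pi_S=\prod_j\Pi_j$ and $Q_S=\prod_jQ_j$. Both maps project onto the tensors supported in $S$. The first is orthogonal for $\|\cdot\|$, and the second is orthogonal for $\|\cdot\|_\Phi$.

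*Lemma 2:* We have

$$\|Q_j\|\le1/s,\qquad\|Q_j-\Pi_j\|\le\delta/s, \tag{13}$$

and, for $Z$ supported in $\Lambda$,

$$\|(Q_S-\Pi_S)Z\|\le\sigma\|Z\|,\qquad\|(Q_S-\Pi_S)Z\|_\Phi\le\sigma\|Z\|_\Phi. \tag{14}$$

In particular, $Q_S$, $\Pi_S$, $I-Q_S$, and $I-\Pi_S$ have operator norm at most $1+\sigma$ for both norms.

The proofs are in Appendices A and B. Note that $\sigma\to0$ whenever $d\delta^2\to0$, even if the distortion $\kappa^{d/2}$ between the two norms is large.

## III. ANALYSIS OF THE ALGORITHM

### A. INTRODUCTION OF ARMOMP

#### 1) OVERVIEW

We recall the algorithm of [12]. It maintains a box $S^l$ with $|S^l_j|=k_j$, the LS estimate $\hat X^l$ supported in $S^l$, and the residual $R^l=Y-\Phi\hat X^l$. Assumption (5) forces $m_j\ge3k_j$, so the provision made in [12] for $k_j\ge m_j/2$ is never used.

#### 2) INITIALIZATION

The set $S_j^0$ indexes the $k_j$ mode-$j$ bands of $\Phi_j^*Y$ with the largest Frobenius norms.

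#### 3) MIXTURE AND REFINEMENT

Iteration $l\ge1$ has two steps.

1. *Mixture.* The *score* of a mode-$j$ index is the norm of the corresponding band of $\Phi_j^*R^{l-1}$. Let $\Delta_j$ consist of the $k_j$ indices outside $S_j^{l-1}$ with the highest scores, and put $\tilde S_j=S_j^{l-1}\cup\Delta_j$.
2. *Refinement.* Compute the LS tensor on the box $\tilde S$. Let $S_j^l\subset\tilde S_j$ index its $k_j$ mode-$j$ bands with the largest Frobenius norms.

Ties are broken arbitrarily, and the number of iterations is not capped. **Rule I** returns $\hat X^l$ when $R^l=0$. **Rule II** returns $\hat X^{l-1}$ at the first $l$ with $\|R^l\|\ge\|R^{l-1}\|$. Rule II always stops, because there are finitely many boxes.

*Definition 3:* The threshold $\delta_{\rm I}(d)$ is the supremum of the $\delta$ for which ArMOMP with Rule I returns $X$ on every noiseless instance of order $d$ satisfying (5), however ties are broken. The threshold $\delta_{\rm II}(d)$ is defined in the same way for Rule II.

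### B. CONVERGENCE

We begin with a bound that holds for every $d$.

*Theorem 1:* Assume (5), and let $X$ be $(k_1,\dots,k_d)$-block-sparse. Put

$$\mu^2=\frac{4d(1-s)}{a},\qquad\rho^2=\mu^2\Big(1+\frac{\delta^2\kappa^{d-1}}{s^2}\Big). \tag{15}$$

Then $\|R^0\|\le\mu\|Y\|$ and $\|R^l\|\le\rho\|R^{l-1}\|$. If $\rho<1$, ArMOMP returns $X$ after finitely many iterations under either rule.

As in [3], [12], we treat mixture and refinement separately. Consider an iteration $S\to\tilde S\to S'$, and take $\Lambda_j=T_j\cup\tilde S_j$. Write

$$V=X-Q_SX,\quad C=Q_{\tilde S}X,\quad\tilde V=X-C,\quad V'=X-Q_{S'}X,\quad D=(I-\Pi_{S'})C.$$

Let $r,\tilde r,r'$ be the $\Phi$-norms of $V,\tilde V,V'$. These are the residual norms on the three boxes. In mode $j$, define

$$A_j=T_j\setminus\tilde S_j,\qquad F_j=\Delta_j\setminus T_j,\qquad B_j=(S_j\cap T_j)\setminus S'_j.$$

These sets contain the correct indices still missing after the mixture, the wrong indices added, and the correct indices lost. Counting gives $|F_j|=|A_j|+|S_j\cap T_j|$. Put $\theta_j=|A_j|/|F_j|\in[0,1]$, with $\theta_j=0$ if $F_j$ is empty, and set

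$$f_j=\|(G_jV)[F_j]\|_{(j)},\quad c_j=\|C[\tilde S_j\setminus T_j]\|,\quad z_j=\|X[A_j]\|_{(j)},\quad u_j=\|X[A_j]\|.$$

The letters $f,c,z,u$ denote the Euclidean norms of these four sequences.

The selection rules enter our convergence proofs only through three inequalities:

$$\|(G_jV)[A_j]\|_{(j)}\le\sqrt{\theta_j}\,f_j, \tag{16}$$

$$\|C[\tilde S_j\setminus S_j']\|\le c_j,\qquad\|C[B_j]\|\le\sqrt{1-\theta_j}\,c_j. \tag{17}$$

For (16), the scores are the $\|\cdot\|_{(j)}$-norms of the bands of $G_jV$, and no score in $A_j$ exceeds a score in $F_j$. The first part of (17) holds because $S'_j$ indexes the $k_j$ largest bands and $|\tilde S_j\cap T_j|\le k_j$.

For the second part, suppose $B_j\neq\emptyset$. No band in $B_j$ exceeds a band in $S_j'\setminus T_j$, and $|S_j'\setminus T_j|=|T_j\setminus S_j'|\ge|A_j|+|B_j|$. Since $|B_j|\le|S_j\cap T_j|$, we have $|B_j|/(|A_j|+|B_j|)\le1-\theta_j$, and the inequality follows.

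*Lemma 3 (mixture):* We have

$$z_j\le\frac{2\sqrt{1-s}}{s}\,r,\qquad\tilde r^2\le bz^2\le\mu^2r^2, \tag{18}$$

and, for every $t>0$,

$$t\,u_j\le a^{(1-d)/2}\sqrt{\theta_j}\,f_j+\|(G_j-t)V\|. \tag{19}$$

*Lemma 4 (refinement):* We have

$$\|D\|\le c,\qquad c_j\le\min\Big\{\frac\delta s\,a^{(1-d)/2}z_j,\ \delta s^{-d}u_j\Big\}, \tag{20}$$

$$V'=\tilde V+(I-Q_{S'})D,\qquad r'^2\le\tilde r^2+b^d\|D\|^2. \tag{21}$$

These lemmas are proved in Appendices C and D. Together they give

$$r'^2\le b\Big(1+\frac{\delta^2\kappa^{d-1}}{s^2}\Big)z^2\le\rho^2r^2. \tag{22}$$

The initialization is a mixture step with empty $S$ and $V=X$, so (18) gives $\|R^0\|\le\mu\|Y\|$. If $\rho<1$, the residual norm decreases strictly while it is positive. It takes finitely many values, so it reaches zero, and then $\hat X^l=X$ by (8). This proves Theorem 1.

*Remark:* The sufficient condition of [12, Theorem 3] is $\Omega<1$, where

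$$\Omega=\frac{2d\delta\kappa^{(d-1)/2}}{a}\Big(1+\frac{\sqrt{2^d-1}\,\delta}{a^d}\Big)\Big(1+\frac{(d+1)\sqrt{2^d-1}\,\delta}{a^d}\Big).$$

It forces $2d(d+1)(2^d-1)\delta^3<1$. From $1-s\le\delta^2$ and $\rho^2\le\mu^2\kappa^{d-1}/s^2$, we obtain $\rho\le\Omega/\sqrt d$ for all $d$ and $\delta$. Moreover, for $\delta=\alpha\ln d/d$ with fixed $\alpha>0$,

$$\rho^2=d^{-1+o(1)}+d^{2\alpha-3+o(1)}. \tag{23}$$

Thus Theorem 1 already covers every $\alpha<3/2$ for large $d$.

The finer behavior is governed by two increasing functions of $\delta$:

$$\Gamma_{\rm I}(\delta)=\frac2e\,\delta^3\kappa^d,\qquad\Gamma_{\rm II}(\delta)=\frac d4\,\delta^4\kappa^d. \tag{24}$$

Fix $\gamma>0$. Since $\kappa^d\ge e^{2d\delta}$, the solutions of $\Gamma_{\rm I}=\gamma^2$ and $\Gamma_{\rm II}=\gamma^2$ satisfy $d\delta=O(\ln d)$, and hence $\kappa^d\sim e^{2d\delta}$. Taking logarithms gives, respectively,

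$$\begin{aligned}d\delta&=\tfrac32\ln d-\tfrac32\ln\ln d+\tfrac12\ln\tfrac{4e}{27}+\ln\gamma+o(1),\\ d\delta&=\tfrac32\ln d-2\ln\ln d+\ln\tfrac89+\ln\gamma+o(1).\end{aligned} \tag{25}$$

*Theorem 2:* For each $\gamma\in(0,1)$ there is $d_0(\gamma)$ such that the following holds for $d\ge d_0(\gamma)$, all matrices satisfying (5), and all $(k_1,\dots,k_d)$-block-sparse $X$.

1. If $\Gamma_{\rm I}(\delta)\le\gamma^2$, ArMOMP with Rule I returns $X$.
2. If $\Gamma_{\rm II}(\delta)\le\gamma^2$, ArMOMP with Rule II returns $X$.

The proof is in Appendix E. The converse is as follows.

*Theorem 3:* Let $d\ge2$. In each case below, there are a level $k$, a $(k,\dots,k)$-block-sparse $X$, and matrices with unit-norm columns and $m_j<n_j$ satisfying (5), on which ArMOMP fails as described.

1. Suppose that some $h\in(a,b)$ satisfies
$$\delta^2\Big(\frac ha\Big)^{d-1}>s^4\Big(1+\frac{h}{(d-1)(b-h)(h-a)}\Big). \tag{26}$$
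Then $\hat X^l=\hat X^0\ne X$ for all $l$, so both rules fail.
2. Suppose that
$$(d-1)\,\delta^4(\kappa^{d-1}-2)>4. \tag{27}$$
Then $\|R^1\|>\|R^0\|>0$, so Rule II fails.

The proof is in Appendix F. The examples use the algorithm's own initialization and do not depend on tie-breaking.

*Remark:* The mixture ranks bands after the other modes have been sensed, whereas the refinement ranks their coefficients. The examples contain one component of high gain and one of low gain. The mixture overlooks part of the low-gain component. Its leakage onto wrong indices then makes the refinement discard part of the high-gain component.

Theorems 2 and 3 give our main result.

*Theorem 4:* As $d\to\infty$, the thresholds of Definition 3 satisfy (3) and (4).

*Proof:* For fixed $\gamma<1$ and large $d$, Theorem 2 bounds the two thresholds from below by the solutions in (25).

Now fix $\gamma>1$. If $\Gamma_{\rm I}(\delta)=\gamma^2$, take $h=b(1-1/d)$. Since $d\delta\to\infty$, we have $h\in(a,b)$ for large $d$, and $(d-1)(b-h)(h-a)\sim2\delta$. The left side of (26) is asymptotic to $\delta^2\kappa^d/e=\gamma^2/(2\delta)$, and the right side to $1/(2\delta)$. If $\Gamma_{\rm II}(\delta)=\gamma^2$, the left side of (27) tends to $4\gamma^2>4$. By Theorem 3, the solutions in (25) therefore bound the thresholds from above for large $d$. Let $\gamma\to1$ from both sides. ∎

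### C. COMPLEXITY

The cost of one iteration is the same as in [12]. To count the iterations for $X\ne0$, let $\beta\|X\|$ be the smallest norm of a nonzero band of $X$, over all modes.

*Theorem 5:* Under the assumptions of Theorem 1 with $\rho<1$, we have $\hat X^l=X$ for all

$$l\ge l_{\max}=\Big\lfloor\frac{\ln(\kappa^{d/2}/\beta)}{\ln(1/\rho)}\Big\rfloor. \tag{28}$$

*Proof:* If $\hat X^l\ne X$, some nonzero band of $X$ lies outside $S^l$. By (8), Theorem 1, and $\mu\le\rho$,

$$\beta\|X\|\le\|X-\hat X^l\|\le a^{-d/2}\rho^{l+1}\|Y\|\le\kappa^{d/2}\rho^{l+1}\|X\|.$$

Hence $l+1\le l_{\max}$. ∎

For $\delta=\alpha\ln d/d$ with fixed $0<\alpha<3/2$, (23) gives $l_{\max}=O(1+\ln(1/\beta)/\ln d)$ as $d\to\infty$.

### D. NUMERICAL COMPARISON

Table 1 evaluates the explicit bounds. At the values in the third row, (15) gives $\rho^2<0.997$. At the values in the last row, (26) holds with $h=1.15$.

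**TABLE 1.** Values of $\delta$ for small orders.

| $d$ | 2 | 3 | 4 |
|---|---|---|---|
| Critical value in [12], Rule I | 0.101 | 0.063 | 0.043 |
| Critical value in [12], Rule II | 0.081 | 0.051 | 0.036 |
| Both rules succeed (Theorem 1) | **0.349** | **0.294** | **0.259** |
| Both rules can fail (Theorem 3) | 0.65 | 0.53 | 0.46 |

For $d=1$, ArMOMP is SP. Theorem 1 then gives about $0.45$, which does not improve on [5]. Our improvements concern $d\ge2$.

## IV. ROBUSTNESS TO NOISE

### A. NOISY MODEL

Let $X$ be $(k_1,\dots,k_d)$-block-sparse, assume (5), and let

$$Y=\Phi X+N,\qquad\varepsilon=\|N\|, \tag{29}$$

where $N$ is arbitrary. As observed in [12], a perturbation $Z$ of the signal, including a departure from block-sparsity, is covered by adding $\Phi Z$ to $N$.

### B. GUARANTEES FOR THE NOISY SCENARIO

Write $r_l=\|X-Q_{S^l}X\|_\Phi$, where the boxes $S^l$ are computed from the noisy data.

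*Theorem 6:* In the model (29),

$$r_l\le\rho\,r_{l-1}+\tau\varepsilon,\qquad\tau=\big(2+\sqrt2/s\big)\sqrt d\,\kappa^{d/2}. \tag{30}$$

If $\rho<1$, the output $\hat X$ under Rule II satisfies

$$\|X-\hat X\|\le a^{-d/2}\Big(1+\frac{\tau+2}{1-\rho}\Big)\varepsilon. \tag{31}$$

Robustness persists under the sharp conditions of Theorem 2.

*Theorem 7:* Fix $\gamma\in(0,1)$, and let $d$ be sufficiently large in terms of $\gamma$. In the model (29), the following holds.

1. If $\Gamma_{\rm I}(\delta)\le\gamma^2$, the iterates, run without stopping, satisfy $\limsup_l\|X-\hat X^l\|\le d^3\varepsilon$.
2. If $\Gamma_{\rm II}(\delta)\le\gamma^2$, the output under Rule II satisfies $\|X-\hat X\|\le d^3\varepsilon$.

The proofs are in Appendices G and H. We do not claim that these noise factors are optimal.

## V. CONCLUSION

We have determined the worst-case RIC thresholds of ArMOMP up to $o(1/d)$ for both termination conditions. They are asymptotic to $3\ln d/(2d)$, so the exponential decay in the earlier guarantee is unnecessary. For large $d$, stopping at the first non-decrease of the residual strictly reduces the range of guaranteed recovery. For fixed $d\ge2$ our results only bracket the thresholds, and their exact values remain open.

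## APPENDIX

### A. PROOF OF LEMMA 1

Diagonalize the $G_j$ simultaneously. It suffices to check each inequality on a joint eigenvector, with eigenvalues $\lambda_j\in[a,b]$. Inequality (8) is immediate. The quadratic form $\nu^2$ has eigenvalue

$$\sum_j(b-\lambda_j)\prod_{i\ne j}\lambda_i\ge0, \tag{32}$$

so $\nu$ is a seminorm.

For (9), we use the identity

$$2(1-s)\lambda-(\lambda-s)^2=(\lambda-a)(b-\lambda)\ge0.$$

For (10), use $(\lambda_j-a)^2\le2\delta(\lambda_j-a)$ and $\sum_j(\lambda_j/a-1)\le\prod_j(\lambda_j/a)$. For (11), use $(b-\lambda_j)^2\le2\delta(b-\lambda_j)$.

The first bound in (12) follows from $(b-\lambda_j)/\lambda_j\le2\delta/a$. For the second, put $t_j=1-\lambda_j/b$ and $t=\sum_jt_j$. Then (32) equals

$$b^d\sum_j\frac{b}{\lambda_j}\,t_j\prod_i(1-t_i)\le\kappa b^d\,te^{-t}\le\frac{\kappa b^d}{e}.\qquad∎$$

### B. PROOF OF LEMMA 2

The one-mode estimate is Wielandt's inequality [13], and a form of it appears in [5, Lemma 5]. We include the argument.

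Consider the Euclidean inner product and the one defined by $G_j$. Suppose that nonzero vectors $x,y$ are orthogonal in one of them and have cosine $\chi$ in the other. Normalize them in the latter. The vectors $x\pm y$ have equal norms in the first inner product and squared norms $2\pm2\chi$ in the second. Therefore $(1+|\chi|)/(1-|\chi|)\le\kappa$, that is, $|\chi|\le\delta$. It follows that, for any scaling of $x$ and $y$, the second norm of $x+y$ is at least $s$ times that of $x$.

Apply this to the decompositions defined by $Q_j$ and $\Pi_j$. Each projection has norm at most $1/s$ in the inner product for which it need not be orthogonal. Operator norms multiply under tensor products, so $Q_S$ and $\Pi_S$ have norm at most $s^{-d}$ for both tensor norms.

Finally, let $P$ be an orthogonal projection, and let $M$ be any projection with the same nonzero range. Relative to that range and its orthogonal complement, $M=\begin{pmatrix}I&K\\0&0\end{pmatrix}$. Hence $\|M-P\|^2=\|K\|^2=\|M\|^2-1$. This gives (13) and (14). ∎

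### C. PROOF OF LEMMA 3

We have $V[A_j]=X[A_j]$ and $V[F_j]=0$. Put $E=(G_j-s)V$. Then

$$sX[A_j]=(G_jV)[A_j]-E[A_j],\qquad(G_jV)[F_j]=E[F_j].$$

By (16), the disjointness of $A_j$ and $F_j$, and (9),

$$sz_j\le\|E[F_j]\|_{(j)}+\|E[A_j]\|_{(j)}\le\sqrt2\,\|E\|_{(j)}\le2\sqrt{1-s}\,r.$$

Let $\tilde Q_j$ be the factors of $Q_{\tilde S}$. They are commuting orthogonal projections for $\|\cdot\|_\Phi$. Thus $I-Q_{\tilde S}\preceq\sum_j(I-\tilde Q_j)$ in that inner product, as in the truncation bound for the higher-order SVD [14]. Since $(I-\tilde Q_j)X=(I-\tilde Q_j)(X[A_j])$,

$$\tilde r^2\le\sum_j\|X[A_j]\|_\Phi^2\le bz^2.$$

This proves (18). For (19), write $tX[A_j]=(G_jV)[A_j]-((G_j-t)V)[A_j]$, and apply (8) and (16) to the first term. ∎

### D. PROOF OF LEMMA 4

Every nonzero entry of $D$ lies in a discarded band of $C$. Hence (17) gives $\|D\|\le c$.

Put $Z=\prod_{i\ne j}\tilde Q_iX$, so that $C=\tilde Q_jZ$. In mode $j$, the tensor $Z$ is supported in $T_j$. Therefore

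$$C=Z[T_j\cap\tilde S_j]+\tilde Q_j(Z[A_j]).$$

The first term vanishes on $\tilde S_j\setminus T_j$. The coordinate projection onto $\tilde S_j$ annihilates $Z[A_j]$, so (13) gives $c_j\le(\delta/s)\|Z[A_j]\|$.

Now $Z[A_j]=\prod_{i\ne j}\tilde Q_i(X[A_j])$, whose norm is at most $s^{1-d}u_j$ by (13). For $i\ne j$, the projection $\tilde Q_i$ is orthogonal for $\|\cdot\|_{(j)}$. Thus (8) also gives $\|Z[A_j]\|\le a^{(1-d)/2}z_j$. This proves (20).

Since $S'\subseteq\tilde S$, we have $Q_{S'}X=Q_{S'}C$. It follows that

$$V'=\tilde V+(I-Q_{S'})C=\tilde V+(I-Q_{S'})D.$$

The last term is supported in $\tilde S$, so it is $\Phi$-orthogonal to $\tilde V$. Its $\Phi$-norm is at most $\|D\|_\Phi\le b^{d/2}\|D\|$. This proves (21). ∎

### E. PROOF OF THEOREM 2

Assumption (5) remains true when $\delta$ is increased. We may therefore assume that the relevant function in (24) equals $\gamma^2$. Put $\eta=\sqrt d\,\delta$. By (25), $d\delta\sim\frac32\ln d$, and so

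$$a,\ b,\ \kappa,\ s^d\to1,\qquad\sigma,\ \eta,\ \mu,\ \sqrt{d\delta}\,\mu,\ \sqrt\delta/\eta\to0,\qquad\sqrt{2d(1-s)}\sim\eta.$$

All $o(\cdot)$ and $O(\cdot)$ estimates below are for $d\to\infty$ with $\gamma$ fixed. They are uniform in the instance and the iteration.

#### 1) RULE I

Attach three numbers to the current box:

$$x=\sqrt{2\delta}\,a^{-d/2}\nu(V),\qquad y=\sqrt\delta\,a^{-d/2}r,\qquad v=\|V\|.$$

Let $x',y',v'$ be their values for $S'$. Since $V[F_j]=0$, we have $(G_jV)[F_j]=((G_j-b)V)[F_j]$. Thus (11) gives $f\le\sqrt{2\delta}\,\nu(V)$. From (19) with $t=1$, Minkowski's inequality, and (20),

$$u\le x+\eta v,\qquad\|D\|\le\delta s^{-d}u. \tag{33}$$

Also $\tilde V=(I-Q_{\tilde S})(I-\Pi_{\tilde S})X$ and $\|(I-\Pi_{\tilde S})X\|\le u$. Lemma 2, (12), and (21) now give

$$\begin{aligned}\nu(V')&\le\sqrt{2d\delta/a}\;\tilde r+\sqrt{\kappa/e}\;b^{d/2}(1+\sigma)\|D\|,\\ r'&\le\tilde r+b^{d/2}\|D\|,\\ \|V'\|&\le(1+\sigma)(u+\|D\|).\end{aligned} \tag{34}$$

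Insert $\tilde r\le\mu r$, the bound on $\|D\|$ in (33), and $\delta^{3/2}\kappa^{d/2}=\gamma\sqrt{e/2}$. For large $d$, we obtain

$$x'\le2\sqrt{d\delta/a}\;\mu y+(\gamma+o(1))u,\qquad y'\le\mu y+2u,\qquad v'\le2u.$$

Let $w=(1-\gamma)/8$ and $\Psi=x+w(y+v)$. Once $\eta\le w$, (33) gives $u\le\Psi$. Therefore

$$\Psi'\le(\gamma+4w+o(1))u+o(1)y\le\Big(\frac{1+\gamma}2+o(1)\Big)\Psi. \tag{35}$$

The potential $\Psi$ depends on the current box but not on $\Lambda$, so (35) can be iterated. For large $d$ it is a strict contraction. There are finitely many boxes, so $V=0$ after finitely many iterations.

#### 2) RULE II

We show that

$$r'^2\le\Big(\frac{5\gamma^2}{1+4\gamma^2}+o(1)\Big)r^2. \tag{36}$$

The factor is below one for large $d$, which suffices as in Theorem 1. If $r=0$, then $r'=0$ by (22). Otherwise normalize $r=1$. Then $\tilde r\le\mu=o(1)$ and $r'\le\rho=O(1)$.

*Step 1: splitting the residuals.* Put $\bar C=\Pi_TC$. Since $X-\bar C=\Pi_T\tilde V$, Lemma 2 gives $\|X-\bar C\|_\Phi=o(1)$. Define the parts that are lost, gained, and absent from both boxes:

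$$C_1=\Pi_S(I-\Pi_{S'})\bar C,\quad C_2=\Pi_{S'}(I-\Pi_S)\bar C,\quad C_3=(I-\Pi_S)(I-\Pi_{S'})\bar C.$$

Write $g_i=\|C_i\|_\Phi$. From $Q_SV=0$ and $(I-\Pi_S)V=(I-\Pi_S)X$, we get

$$V-C_2-C_3=(\Pi_S-Q_S)V+(I-\Pi_S)(X-\bar C).$$

The analogous identity holds for $S'$. By Lemma 2,

$$\|V-C_2-C_3\|_\Phi=o(1),\qquad\|V'-C_1-C_3\|_\Phi=o(1). \tag{37}$$

Since $C_2=\Pi_{S'}(C_2+C_3)$ and $C_1=\Pi_S(C_1+C_3)$, every $g_i$ is $O(1)$. Furthermore, $Q_{S'}C_2=C_2$ and $\Pi_{S'}C_3=0$, so

$$\langle C_2,C_3\rangle_\Phi=\langle C_2,(Q_{S'}-\Pi_{S'})C_3\rangle_\Phi=o(1).$$

The same argument with $S$ gives $\langle C_1,C_3\rangle_\Phi=o(1)$. Hence

$$1=g_2^2+g_3^2+o(1),\qquad r'^2=g_1^2+g_3^2+o(1). \tag{38}$$

*Step 2: bounding the discarded parts.* Put $\omega_j=a^{(d-1)/2}\|(G_j-a)V\|$. By (10), $\sum_j\omega_j^2\le2\delta=o(\eta^2)$. Apply (20), then (19) with $t=a$, and use $\delta\kappa^{d/2}=2\gamma/\eta$. This gives

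$$b^{d/2}c_j\le\frac{2\gamma}{\eta\,s^d\sqrt a}\big(\sqrt{\theta_j}\,f_j+\omega_j\big).$$

Every nonzero entry of $C_1$ has its $j$th index in $B_j$ for some $j$. Thus (17) gives $\|C_1\|^2\le\sum_j(1-\theta_j)c_j^2$. The tensor $C_3$ is a coordinate restriction of $D$, so $\|C_3\|\le c$. Also $f\le\sqrt{2d(1-s)}=O(\eta)$, by (9) and $V[F_j]=0$. Using $\theta_j(1-\theta_j)\le1/4$, we obtain

$$b^{d/2}\|C_1\|\le\gamma f/\eta+o(1),\qquad b^{d/2}\|C_3\|\le2\gamma f/\eta+o(1)=O(1). \tag{39}$$

*Step 3: bounding the wrong scores.* Both $V$ and $C_3$ vanish on $F_j$, so

$$(G_jV)[F_j]=\big((G_j-s)(V-C_3)\big)[F_j]+\big((G_j-b)C_3\big)[F_j].$$

By (12) and (39), $\nu(C_3)=O(1)$. Now (9), (11), and (37) give

$$f\le\sqrt{2d(1-s)}\,\|V-C_3\|_\Phi+\sqrt{2\delta}\,\nu(C_3)\le\eta\,(g_2+o(1)).$$

By (8) and (39), $g_1\le\gamma g_2+o(1)$ and $g_3\le2\gamma g_2+o(1)$. The first identity in (38) then gives $g_2^2\ge(1+4\gamma^2)^{-1}-o(1)$. Subtracting the two identities yields

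$$1-r'^2=g_2^2-g_1^2+o(1)\ge\frac{1-\gamma^2}{1+4\gamma^2}-o(1),$$

which is (36). ∎

### F. PROOF OF THEOREM 3

We first show that one extra atom suffices to steer the initialization.

*Lemma 5:* Let every mode have the same Gram matrix $G$, with unit diagonal and $\|G-I\|\le\delta$. Let $T_0,S_0,S_0'$ be index sets of size $k-1$, and let $X$ be supported in $T_0^d$. Starting from $S_0^d$, let the mixture add $k$ indices per mode and the refinement keep $k-1$. Suppose that the result is $(S_0')^d$. Suppose also that, in both steps, the selected values are positive and strictly exceed the rejected ones. Let $r,r'$ be the residual norms before and after this iteration.

Then, for every $\delta'\in(\delta,1)$, there is an instance with $k_j=k$, unit-norm columns, and $m_j<n_j$ that satisfies (5) with $\delta'$ and has the following properties. With $0$ denoting a new index, ArMOMP produces

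$$S^0=(S_0\cup\{0\})^d,\qquad S^1=(S'_0\cup\{0\})^d$$

regardless of tie-breaking. Moreover, $\|R^0\|$ and $\|R^1\|$ can be made arbitrarily close to $r$ and $r'$.

*Proof:* Add a unit atom $\phi_0$ whose inner product is $\chi>0$ with the atoms in $S_0$ and zero with all others. The enlarged Gram matrix is within $\delta+\chi\sqrt k$ of the identity. For small $\chi$ it is positive definite, and we take its square root as the sensing matrix. Add to $X$ an entry $M$ at position $(0,\dots,0)$.

On any box containing this position, LS reproduces the added entry exactly. The residual is then independent of $M$, and $M$ affects only that entry of the LS tensor. Apart from this contribution, the residuals and LS tensors are continuous in $\chi$ and agree with the original ones at $\chi=0$. Fix $\chi$ so small that all the strict inequalities persist and $\delta+\chi\sqrt k\le\delta'$.

As $M\to\infty$, the initial score of an atom $\phi_i$ is $M|\langle\phi_i,\phi_0\rangle|+O(1)$. For large $M$, the initialization therefore selects $S_0\cup\{0\}$. The mixture adds the same $k$ indices as before, and the refinement keeps $0$ together with $S_0'$.

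Finally, take the direct sum of each sensing matrix with the matrix of the $n'+1$ unit vertices of a regular simplex in $\mathbb R^{n'}$. Their inner products are $-1/n'$, so their RIC of order $3k$ is at most $3k/n'$. For large $n'$, (5) holds with $\delta'$, and $m_j<n_j$. The added atoms have score zero and are not selected. ∎

Conditions (26) and (27) persist when $\delta$ is decreased slightly. It therefore suffices to build the data of Lemma 5 with $\|G-I\|\le\delta$.

In both constructions, the indices are divided into groups of size at least two. Let $\mathbf e_K$ be the normalized indicator vector of a set $K$. We specify a symmetric operator $H$ of norm at most $\delta$ on the span of the group indicators. On the zero-sum vectors supported in a group $K$, we let $H$ act as the scalar $-\langle\mathbf e_K,H\mathbf e_K\rangle/(|K|-1)$. Then $H$ has zero diagonal and $\|H\|\le\delta$. We take $G=I+H$.

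The signals are built from the tensors

$$W(x,y)=\sum_{j=1}^dy^{\otimes(j-1)}\otimes x\otimes y^{\otimes(d-j)}.$$

If $x^*Gy=0$, the summands are $\Phi$-orthogonal, and $\|W(x,y)\|_\Phi^2=d\,(x^*Gx)(y^*Gy)^{d-1}$. Applying the same map $Q$ in every mode sends $W(x,y)$ to $W(Qx,Qy)$.

#### 1) A WRONG FIXED POINT

Take groups $U,L,A,B,J,F$ of sizes $2,2,p,q,p+q,p+5$, where $p\ge2$ and $q\ge3$. Put

$$k=p+q+5,\qquad T_0=U\cup L\cup A\cup B,\qquad S_0=U\cup L\cup J.$$

Let $t=\sqrt{(b-h)(h-a)}$, so that $t^2+(h-1)^2=\delta^2$. Define

$$G\mathbf e_U=h\mathbf e_U+t\mathbf e_F,\qquad G\mathbf e_F=t\mathbf e_U+(2-h)\mathbf e_F,\qquad G\mathbf e_L=a\mathbf e_L,$$

$$G\mathbf e_A=\mathbf e_A+\delta\mathbf e_J,\qquad G\mathbf e_J=\mathbf e_J+\delta\mathbf e_A,\qquad G\mathbf e_B=\mathbf e_B.$$

On this span, the eigenvalues of $H=G-I$ are $0$ and $\pm\delta$. Set

$$X=W(\mathbf e_A,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U),\qquad\xi^2=\frac{q\,\delta^2}{p+q+1}.$$

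Both $G(\mathbf e_A-\delta\mathbf e_J)=s^2\mathbf e_A$ and $G\mathbf e_B$ vanish on $S_0$. Thus LS on $S_0$ sends $\mathbf e_A$ to $\delta\mathbf e_J$ and $\mathbf e_B$ to zero, and

$$V=W(\mathbf e_A-\delta\mathbf e_J,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U)\ne0.$$

The candidates in the mixture are the indices in $A$, $B$, and $F$. Their squared scores are, respectively,

$$\frac{s^4a^{d-1}}p,\qquad\frac{\xi^2h^{d-1}}q,\qquad\frac{(d-1)\xi^2t^2h^{d-2}}{p+5}.$$

Put $\Theta=\delta^2(h/a)^{d-1}/s^4$, and let $p,q\to\infty$ with $p/(p+q)\to\vartheta\in(0,1)$. The ratios of the last two values to the first tend to

$$\vartheta\,\Theta\qquad\text{and}\qquad(1-\vartheta)\,\Theta\,(d-1)t^2/h.$$

Condition (26) says that $\Theta>1+h/((d-1)t^2)$. Hence both limits exceed one for a suitable $\vartheta$. For suitable $p,q$, the mixture therefore adds exactly $B\cup F$, which has $k$ elements.

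The LS tensor on the enlarged box is

$$C=\delta W(\mathbf e_J,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U).$$

Its squared band norms in $U,L,J,B,F$ are, respectively,

$$\frac{(d-1)\xi^2}2,\qquad\frac{(d-1)\delta^2}2,\qquad\frac{\delta^2}{p+q},\qquad\frac{\xi^2}q=\frac{\delta^2}{p+q+1},\qquad0.$$

The first three strictly exceed the last two, so $S_0'=S_0$. Lemma 5 gives an instance with $S^1=S^0$ and $R^0\ne0$. Every later iteration repeats the first. This proves part 1.

#### 2) A PREMATURE STOP

Take groups $U,L,E,O$ of size $2$ and groups $A,B,F_+,F_-$ of size $p$. Add a group $F_0$ of size $7$ and a group $J$ of size $p+2$. Put $F=F_+\cup F_-\cup F_0$, $k=2p+9$, and

$$T_0=U\cup L\cup E\cup O\cup A\cup B,\qquad S_0=U\cup L\cup O\cup B\cup J.$$

Let $\mathbf w=(\mathbf e_{F_+}-\mathbf e_{F_-})/\sqrt2$ and

$$H=\delta\big(\mathbf e_U\mathbf e_U^*-\mathbf e_L\mathbf e_L^*+\mathbf e_O\mathbf e_F^*+\mathbf e_F\mathbf e_O^*+\mathbf e_A\mathbf w^*+\mathbf w\mathbf e_A^*\big).$$

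The six vectors appearing here are orthonormal, so $\|H\|=\delta$. By (27), we can choose $\xi,\zeta>0$, independent of $p$, such that

$$\xi^2<\frac{\delta^2}2,\qquad\zeta^2>\frac{2a^{d-1}}{(d-1)\delta^2},\qquad\xi^2b^{d-1}>\zeta^2+\delta^2a^{d-1}. \tag{40}$$

Set

$$X=W(\mathbf e_A,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U)+\zeta W(\mathbf e_E,\mathbf e_O).$$

Both $G\mathbf e_A$ and $G\mathbf e_E$ vanish on $S_0$. Therefore

$$V=W(\mathbf e_A,\mathbf e_L)+\zeta W(\mathbf e_E,\mathbf e_O),\qquad r^2=d\,(a^{d-1}+\zeta^2).$$

The squared scores are $a^{d-1}/p$ in $A$ and $\zeta^2/2$ in $E$. In $F$, the two terms of $V$ make orthogonal contributions, so each squared score is at least $(d-1)\delta^2\zeta^2/(2p+7)$. By (40), for large $p$ the mixture adds exactly $E\cup F$, which has $k$ elements.

Since $G(\mathbf e_A-\delta\mathbf w)=s^2\mathbf e_A$, the LS tensor is

$$C=\delta W(\mathbf w,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U)+\zeta W(\mathbf e_E,\mathbf e_O).$$

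Its squared band norms in $U,L,E,O$ are positive and independent of $p$. They equal $\delta^2/(2p)$ in $F_\pm$, $\xi^2/p$ in $B$, and zero in $J\cup F_0$. For large $p$, the refinement therefore keeps $S_0'=U\cup L\cup E\cup O\cup F_+\cup F_-$. It follows that

$$V'=W(\mathbf e_A-\delta\mathbf w,\mathbf e_L)+\xi W(\mathbf e_B,\mathbf e_U),\qquad r'^2=d\,(s^2a^{d-1}+\xi^2b^{d-1}).$$

The last inequality in (40) gives $r'>r>0$. Lemma 5 completes the proof of part 2. ∎

### G. PROOF OF THEOREM 6

Define all the quantities of Section III-B from $X$ and the boxes selected in the noisy run. The observed residual is $\Phi V+N'$, where $N'$ is an orthogonal projection of $N$. Since $A_j$ and $F_j$ are disjoint subsets of $\Lambda_j$,

$$\|(\Phi_j^*N')[A_j]\|+\|(\Phi_j^*N')[F_j]\|\le\sqrt{2b}\,\varepsilon.$$

Thus (16) holds with $\sqrt{2b}\,\varepsilon$ added to its right side. An observed LS tensor differs from its noiseless counterpart by at most $\varepsilon$ in $\Phi$-norm, and hence by at most $a^{-d/2}\varepsilon$ in Frobenius norm. Both parts of (17) therefore hold with $2a^{-d/2}\varepsilon$ added.

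The proofs of Lemmas 3 and 4 now give

$$z\le\frac{2\sqrt{d(1-s)}}s\,r+\sqrt{2d/a}\;\varepsilon,\qquad\|D\|\le c+2\sqrt d\,a^{-d/2}\varepsilon. \tag{41}$$

The inequality $\tilde r^2\le bz^2$, the bounds on $c_j$ in (20), and (21) do not use the selection rules, so they are unchanged. Hence

$$r'\le\sqrt b\,(\rho/\mu)\,z+2\sqrt d\,\kappa^{d/2}\varepsilon.$$

Together with (41) and $\rho/\mu\le\kappa^{(d-1)/2}/s$, this proves (30).

The observed norm $\|R^l\|$ differs from $r_l$ by at most $\varepsilon$. When Rule II stops,

$$r_{l-1}\le r_l+2\varepsilon\le\rho\,r_{l-1}+(\tau+2)\varepsilon.$$

By (8), every iterate satisfies

$$\|X-\hat X^l\|\le a^{-d/2}(r_l+\varepsilon). \tag{42}$$

Applying this to the returned iterate gives (31). ∎

### H. PROOF OF THEOREM 7

As in Appendix E, we may assume that the relevant function in (24) equals $\gamma^2$. In both cases,

$$\kappa^d=o(d^3),\qquad a^{-d/2}=\kappa^{d/4}s^{-d/2}=o(d^{3/4}).$$

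By Appendix G, noise adds $O(\sqrt d)\,\varepsilon$ to the bound $\tilde r\le\mu r$. It adds $O(a^{-d/2})\,\varepsilon$ to the right sides of (17) and (19).

For part 1, each bound in (33) acquires the term $O(\sqrt d\,a^{-d/2})\,\varepsilon$. When (34) is rescaled to bound $x',y',v'$, the coefficients of $\tilde r$ are $O(a^{-d/2})$ and those of $\|D\|$ are $O(\kappa^{d/2})$. The total coefficient of $u$ remains $O(1)$. Thus (35) becomes

$$\Psi'\le\Big(\frac{1+\gamma}2+o(1)\Big)\Psi+O\big(\sqrt d\,\kappa^{d/2}a^{-d/2}\big)\varepsilon.$$

Iterating gives $\limsup_l\Psi_l=O(d^{11/4})\,\varepsilon$. Since $\|X-\hat X^l\|\le\Psi_l/w+a^{-d/2}\varepsilon$, part 1 follows for large $d$.

For part 2, suppose that $r>d^2\varepsilon$, and normalize $r=1$. The proof of (36) uses the selection rules only to bound $\tilde r$, $r'$, and the two left sides of (39). Noise changes each of these bounds by $O(\sqrt d\,\kappa^{d/2})\,\varepsilon=o(1)$. Hence (36) still holds. The observed residual norms differ from $r$ and $r'$ by less than $d^{-2}$, so for large $d$ Rule II does not stop at this iteration.

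The returned iterate must therefore have $r\le d^2\varepsilon$. By (42), its error is at most $a^{-d/2}(d^2+1)\varepsilon\le d^3\varepsilon$ for large $d$. ∎
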